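# The Best IID Sensing Distribution for MAP Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP matching pursuit (MAP-MP) recovers a binary $K$-sparse signal of length $N$ by repeatedly selecting the column with the largest likelihood ratio. This ratio depends on the distribution of the sensing matrix. We ask which IID distribution serves the algorithm best, and how much greedy detection loses even then. MAP-MP has a sharp threshold of $K\ln N/R$ measurements, where $R$ is a single-letter rate, while the information-theoretic limit is $K\ln N/C$ with $C=\frac12\ln(1+\mathrm{SNR})$. For Gaussian matrices, $R$ stays bounded as the SNR grows. We determine the smallest possible gap $C-R$, including its leading constant, as $K$ and the SNR tend to infinity at arbitrary relative rates. The gap is asymptotic to $K$ up to the critical sparsity $(\frac83C^2\ln C)^{1/3}$, and it saturates at $(\frac92C^2\ln C)^{1/3}$ for large $K$. In the latter regime, the best distribution brings MAP-MP within a factor $1+(1+o(1))(9\ln\ln \mathrm{SNR}/\ln \mathrm{SNR})^{1/3}$ of exhaustive search, and no IID distribution does better.

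## I. Introduction

In compressive sensing, a sparse vector is reconstructed from a small number of noisy linear measurements. For a binary signal with a fixed number $K$ of ones among $N$ coordinates, Jin, Kim and Rao [1] showed that $(1+o(1))K\ln N/C$ measurements are necessary and sufficient. Here $C=\frac12\ln(1+s)$, and $s$ is the signal-to-noise ratio (SNR) per measurement. The limit is attained by a Gaussian matrix with exhaustive search. Wang, Wainwright and Ramchandran [2] asked for matrices that retain the optimality of the Gaussian ensemble and are computationally more convenient.

Greedy algorithms with Gaussian matrices fall far short of this limit at high SNR. Orthogonal matching pursuit succeeds with $O(K\ln N)$ measurements [3], and in fact with about $2K\ln N$ when the SNR is large [4]. Lee [5] replaced its correlation rule by maximum a posteriori (MAP) support detection, which uses the distributions of the matrix, the signal and the noise. The guarantees for the resulting MAP-MP algorithm [5], and for the bit-wise MAP algorithm of Chae and Hong [6], are of order $(1+1/s)K\ln N$. None of these bounds gains the factor $1/C$. Successive decoding can gain this factor when the columns have suitably unequal powers [7], [8], but the matrix is then no longer independent and identically distributed (IID).

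A MAP detector can exploit a non-Gaussian matrix, and Lee mentions other sensing distributions as a direction for further study. For the related method of separate decoding, Malyutov and Mateev [9] and Scarlett and Cevher [10] showed that the governing quantity is the mutual information between one matrix entry and one measurement. In noiseless group testing, that method attains a fraction $\ln2$ of the capacity. In Gaussian networks, non-Gaussian and discrete inputs are known to help receivers that treat interference as noise [11], [12]. To our knowledge, the optimum over all sensing distributions has not been determined for the linear model.

In this paper, we determine that optimum at high SNR. We first show that MAP-MP with entry distribution $\mu$ has the sharp threshold $K\ln N/R(\mu)$ (Theorem 1). For fixed $K$, this is essentially the threshold of [9], [10]. Our main contribution (Theorem 2) is that

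$$
C-\sup_\mu R(\mu)=(1+o(1))\min_{0<\lambda\le K}\left\{\lambda+C\sqrt{\tfrac23\left(\tfrac1\lambda-\tfrac1K\right)\ln C}\right\}
\tag{1}
$$

whenever $K$ and $s$ tend to infinity.

The construction behind (1) compresses two ideas from random access into one real symbol. They are rate-adapted ALOHA, whose normalized throughput tends to one [13], and signatures that can be recovered from their sum when few users collide [14], [15]. The new parts are the exact gap and a converse that holds for every distribution. The converse applies the variance-drop inequality [16] to the square root of a likelihood ratio. The same inequality, applied to score functions, proves the monotonicity of entropy in the central limit theorem [17], [18].

## II. Problem Statement

Let $\mathbf x\in\{0,1\}^N$ have support $\mathcal T$ of known size $K$. We observe

$$
\mathbf y=\mathbf \Phi\mathbf x+\mathbf w,\qquad \mathbf\Phi=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N},
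$$

where $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf\Phi$. The entries of $\mathbf\Phi$ are IID with distribution $\mu$. We call $\mu$ *admissible* if it has mean zero and variance at most $s/K$. The zero mean is no restriction, because a shift of all entries changes $\mathbf y$ by a known vector.

Let $X,X_1,X_2,\ldots\sim\mu$ and $W\sim\mathcal N(0,1)$ be independent. Put $Y_r=X_1+\dots+X_r+W$, and let $p_r$ be its density. Define

$$
\imath_r(a,y)=\ln\frac{p_{r-1}(y-a)}{p_r(y)},\qquad I_r=\mathbb E\,\imath_r(X_1,Y_r)=I(X_1;Y_r).
$$

By data processing, $I_r$ is nonincreasing in $r$. The rate of $\mu$ and the optimal gap are

$$
R(\mu)=KI_K,\qquad \Delta(K,s)=C-\sup_{\mu\ \text{admissible}}R(\mu).
$$

Throughout, $h$ denotes differential entropy, $H$ denotes discrete entropy, and $u_\pm=\max(\pm u,0)$.

## III. MAP-Matching Pursuit with a General Sensing Distribution

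### A. Algorithm

The algorithm starts from the residual $\mathbf v=\mathbf y$. For $r=K,K-1,\dots,1$, it computes

$$
\Lambda_n=\sum_{m=1}^M\imath_r\big(\mathbf a_n(m),\mathbf v(m)\big)
\tag{2}
$$

for every index $n$ not yet selected. It selects the index with the largest score and subtracts that column from $\mathbf v$. Ties are broken by an independent, uniformly random ordering of the indices.

When $\mathbf v$ is a noisy sum of $r$ independent columns, (2) is the log-likelihood ratio for the hypothesis that $\mathbf a_n$ is one of them. The prior odds are the same for all $n$, so this is the MAP selection rule. In [5], the ratio is computed from the correlation of $\mathbf a_n$ with $\mathbf v$, which suits Gaussian entries. For general $\mu$, we compute it from the pair $(\mathbf a_n,\mathbf v)$ itself. The algorithm uses $O(KMN)$ evaluations of one-dimensional densities.

### B. Asymptotic Analysis for Exact Recovery

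The following lemma controls the scores uniformly in $K$.

**Lemma 1.** Let $\mu$ be admissible and supported in $[-a_{\max},a_{\max}]$. Put $U_r=\sum_{i=1}^r\imath_r(X_i,Y_r)$ and $\imath=\imath_K(X_1,Y_K)$. There is a constant $c=c(s,a_{\max})$ such that, for $0\le t\le1$ and $1\le r\le K$,

$$
\ln\mathbb E e^{-tU_r}\le-\frac rK\big(tR(\mu)-ct^2\big),\qquad
\ln\mathbb E e^{t\imath}\le\frac1K\big(tR(\mu)+ct^2\big).
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Fix $s>0$ and $\epsilon\in(0,1)$, and let $N\to\infty$. Suppose that $\mu$ is admissible, that $R=R(\mu)$ is bounded away from zero, and that either

1. $K$ and $\mu$ are fixed, or
2. $K=N^{o(1)}$, and $\mu$, which may depend on $N$, is supported in a fixed bounded interval.

Then the probability that MAP-MP recovers $\mathbf x$ tends to one if $M\ge(1+\epsilon)K\ln N/R$. It tends to zero if $M\le(1-\epsilon)K\ln N/R$.

*Proof.* For $\mathcal R\subseteq\mathcal T$ of size $r\ge1$, let $\Lambda_n(\mathcal R)$ be the score (2) for the residual $\sum_{i\in\mathcal R}\mathbf a_i+\mathbf w$.

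For sufficiency, put $\tau=(1+\epsilon/2)\ln N$. The sum $\sum_{i\in\mathcal R}\Lambda_i(\mathcal R)$ consists of $M$ independent copies of $U_r$. In case 2, Lemma 1 with a small constant $t>0$ gives

$$
\mathbb P\Big[\max_{i\in\mathcal R}\Lambda_i(\mathcal R)\le\tau\Big]\le e^{tr\tau}\big(\mathbb Ee^{-tU_r}\big)^M\le N^{-t\epsilon r/4}.
$$

There are at most $K^r$ sets of size $r$. Hence, with probability tending to one, every nonempty $\mathcal R\subseteq\mathcal T$ contains an index with $\Lambda_i(\mathcal R)>\tau$. In case 1, the same conclusion follows from the law of large numbers and $I_r\ge I_K$.

As in [3], consider an auxiliary run whose candidates are restricted to $\mathcal T$. Its residuals are independent of the columns outside $\mathcal T$. Since $\int e^{\imath_r(a,y)}\mu(da)=1$ for every $y$, each such column has $\mathbb Ee^{\Lambda_n}=1$ at each of these residuals. The probability that any of them ever reaches $\tau$ is at most $NKe^{-\tau}\to0$. Outside the two exceptional events, the actual run coincides with the auxiliary run and succeeds.

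For necessity, put $\tau=(1-\epsilon/2)\ln N$ and consider the first iteration. We have $\max_{i\in\mathcal T}\Lambda_i\le\tau$ with probability tending to one. This follows from the law of large numbers in case 1, and from Lemma 1 and a union bound in case 2.

For $i\in\mathcal T$, the distribution of $(\mathbf a_i,\mathbf y)$ has density $e^{\Lambda_i}$ with respect to the product of its marginals. Under the product distribution, column $i$ beats all $N-K$ false columns with probability $1/(N-K+1)$, by symmetry. The first selection is therefore correct with probability at most $o(1)+Ke^\tau/(N-K+1)\to0$. ∎

### C. Remarks

**Gaussian Case.** For $\mu=\mathcal N(0,s/K)$ and $K\ge2$,

$$
R(\mu)=\frac K2\ln\frac{1+s}{1+s-s/K}\le\ln2 .
$$

As $K\to\infty$, this rate tends to $s/(2(1+s))$. Thus Gaussian MAP-MP uses of order $\ln s$ times as many measurements as exhaustive search at high SNR.

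**Optimized Case.** For fixed $K$ and $s$, Theorem 1 and [1, Theorems 1 and 2] show that the infimum over $\mu$ of the ratio of the two thresholds is exactly $C/(C-\Delta(K,s))$.

## IV. The Optimal Sensing Distribution

### A. Main Result

Put $L=(C^2\ln C)^{1/3}$ and $A=C\sqrt{\frac23\ln C}$, and define

$$
\psi(\lambda)=\lambda+A\sqrt{\frac1\lambda-\frac1K},\qquad \Psi=\min_{0<\lambda\le K}\psi(\lambda).
$$

**Lemma 2.** The following statements hold.

- (a) $\frac12\min(K,L)\le\Psi\le2\min(K,L)$.
- (b) A minimizer satisfies either $\lambda=K$ or $6^{-1/3}L\le\lambda\le3K/4$.
- (c) $\Psi=K$ if and only if $K\le(8/3)^{1/3}L$. At equality, the minimizers are $K$ and $K/2$.

*Proof.* See Appendix B. ∎

**Theorem 2.** As $\min(K,s)\to\infty$, we have $\Delta(K,s)=(1+o(1))\Psi$. This gap is attained by finitely supported distributions on $[-\sqrt s,\sqrt s]$.

The attaining distributions are bounded, so both cases of Theorem 1 apply to them. Before centering, an entry is nonzero with probability $\lambda/K$, where $\lambda$ minimizes $\psi$.

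The two terms of $\psi$ have separate origins. A measurement may reveal which values were added, but not which columns supplied them, and this costs a columnwise detector one nat per value. The number of values also fluctuates, so part of the capacity must be held in reserve.

**Example 1 (Few Nonzero Coordinates).** If $K\le(\frac83C^2\ln C)^{1/3}$, then $\Delta\sim K$, and a dense matrix attains the gap. At the critical value of $K$, the optimal density $\lambda/K$ jumps from $1$ to $1/2$.

**Example 2 (Many Nonzero Coordinates).** If $K/L\to\infty$, then $\lambda\sim6^{-1/3}L$ and $\Psi\sim3\lambda$. Therefore

$$
\Delta\sim\Big(\frac92C^2\ln C\Big)^{1/3},\qquad
\frac{C}{C-\Delta}=1+(1+o(1))\Big(\frac{9\ln\ln s}{\ln s}\Big)^{1/3}.
$$

The next two subsections prove Theorem 2 along an arbitrary sequence with $K,s\to\infty$.

### B. Proof of Achievability

Let $\lambda$ minimize $\psi$. By Lemma 2, $\lambda\to\infty$ and $\lambda\le2L$. Put $\rho=\lambda/K$, $\sigma^2=\lambda(1-\rho)$ and $x=\sqrt{\frac23\ln C}$, and set

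$$
n=\lceil\lambda+x\sigma\rceil,\qquad Q=\lfloor\sqrt s/\lambda^2\rfloor,\qquad q=\Big\lfloor\frac ne\Big(\frac Q\lambda\Big)^{1/n}\Big\rfloor-n .
$$

We have $n\sim\lambda$, $C/n\to\infty$ and $\ln Q=C-O(\ln\lambda)$. Hence

$$
\ln\frac qn=\frac Cn-1+o(1),\qquad \binom{q+n}{n}\le\Big(\frac{e(q+n)}n\Big)^n\le\frac Q\lambda .
\tag{3}
$$

Draw $b_1,\dots,b_q$ independently and uniformly from $\{1,\dots,Q\}$, and put $b_0=0$. Let $J_1,\dots,J_K$ be IID labels, equal to $0$ with probability $1-\rho$ and to each $j\in\{1,\dots,q\}$ with probability $\rho/q$. For each realization of the $b_j$, take $X_i=\lambda b_{J_i}$. Then $0\le X_i\le\sqrt s$ and $K\mathbb EX_i^2\le\lambda^3Q^2\le s$. Centering makes the distribution admissible without changing its rate, so we work with the uncentered version.

For an integer $u$, let $\mathcal L(u)$ be the list of multisets of at most $n$ nonzero labels whose $b$-values sum to $u$. Two distinct multisets have equal sums with probability at most $1/Q$. By (3), the list containing any fixed multiset of size at most $n$ therefore satisfies

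$$
\mathbb E\ln|\mathcal L|\le\mathbb E|\mathcal L|-1\le1/\lambda .
\tag{4}
$$

Let $\Xi$ be the integer nearest to $W/\lambda$, and let $\pi$ be its mass function. Since $\lambda\to\infty$, we have $H(\Xi)\to0$. Write $\hat u(y)$ for the integer nearest to $y/\lambda$. Let $\omega(j,u)$ be the fraction of multisets in $\mathcal L(u)$ that contain $j$, taken to be zero for an empty list. Define $G(0|y)=1-\rho$ and

$$
G(j|y)=\rho\left[\frac{1-1/\lambda}{n}\sum_z\pi(z)\,\omega\big(j,\hat u(y)-z\big)+\frac1{\lambda q}\right],\qquad 1\le j\le q .
$$

Since $\sum_jG(j|y)\le1$, nonnegativity of relative entropy gives

$$
R=KI(J_1;Y_K)\ge\lambda\,\mathbb E\left[\ln\frac{qG(J_1|Y_K)}{\rho}\;\middle|\;J_1\ne0\right].
\tag{5}
$$

Say that an *overload* occurs if more than $n$ labels are nonzero, and let $P_o$ be its probability given $J_1\ne0$. During an overload, the logarithm in (5) is at least $-\ln\lambda$. Otherwise, the term $z=\Xi$ shows that it is at least

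$$
\ln(q/n)+\ln(1-1/\lambda)+\ln\pi(\Xi)-\ln|\mathcal L|,
$$

where $\mathcal L$ is the list containing the true multiset.

If $\lambda=K$, then $n=K$ and $P_o=0$. Otherwise, Lemma 2 shows that $\lambda$ and $\sigma^2$ are of order $L$, and Bernstein's inequality gives

$$
P_o\le\exp\left(-\frac{x^2}{2(1+x/(3\sigma))}\right)=O(C^{-1/3}).
$$

Now average (5) over the $b_j$ and use (3) and (4). For some realization, $R\ge\lambda(1-P_o)(C/n-1)-o(\lambda)$, and so

$$
C-R\le\lambda+C\,\frac{n-\lambda}{n}+CP_o+o(\lambda).
$$

If $\lambda=K$, the right side is $(1+o(1))K$. Otherwise it is at most $\lambda+Cx\sigma/\lambda+O(C^{2/3})+o(\lambda)$, and $C^{2/3}=o(\lambda)$. In both cases, $C-R\le(1+o(1))\Psi$. ∎

### C. Proof of the Converse

A general distribution has no designated nonzero values, so we first need a substitute for them. Fix an admissible $\mu$ and let $K\ge2$. Split the noise as $W=W_1+\dots+W_K$, with independent $W_i\sim\mathcal N(0,1/K)$, and put

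$$
T_m=\sum_{i=1}^m(X_i+W_i),\qquad\text{so that } T_K=Y_K .
$$

Let $\mathbb P_a$ be the distribution obtained by setting $X_1=a$. Let $f_m$, which depends on $a$, be the ratio of the densities of $T_m$ under $\mathbb P_a$ and $\mathbb P$. Define

$$
D_m(a)=\mathbb E_a\ln f_m(T_m),\qquad \beta(a)=\Big(\mathbb E\sqrt{f_K(T_K)}\Big)^2\in(0,1].
$$

Both densities are positive and bounded, and their logarithms grow at most quadratically in absolute value. Thus $D_m(a)$ is finite. A small value of $\beta(a)$ means that one measurement reliably detects the presence of $a$.

The next lemma is the main tool. Part (a) bounds from below the information about a detectable value that is lost when summands are added. Part (b) shows that any other value loses a fixed fraction of its information.

**Lemma 3.** For every $a$, the following statements hold.

- (a) For $1\le m\le K$,
$$D_m(a)-D_K(a)\ge-\ln\Big(\frac mK+\Big(1-\frac mK\Big)\beta(a)\Big)\ge0 .$$
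- (b) For each $\eta\in(0,1)$, there is a constant $c_\eta$, depending only on $\eta$, such that $\beta(a)>\eta$ implies
$$D_K(a)\le c_\eta\big(D_{\lfloor K/2\rfloor}(a)-D_K(a)\big).$$

*Proof.* See Appendix C. ∎

Put $C_\mu=h(Y_K)-h(W)=I(X_1,\dots,X_K;Y_K)$. Independence of the $X_i$ gives $R\le C_\mu$, and the variance constraint gives $C_\mu\le C$. We split the gap into two nonnegative parts:

$$
\delta=C-R=\delta_1+\delta_2,\qquad \delta_1=C_\mu-R,\qquad\delta_2=C-C_\mu .
$$

Let $\tilde I_m=I(X_1;T_m)=\mathbb ED_m(X)$. This sequence is nonincreasing, and $K\tilde I_K=R$.

**Lemma 4.** For $1\le k<K$,

$$
\sum_{m=k+1}^K(\tilde I_m-\tilde I_K)\le\delta_1+\frac12\ln\frac Kk .
$$

*Proof.* See Appendix D. ∎

Next, let $\mathcal B$ be a Borel set with $\rho=\mu(\mathcal B)\in(0,1)$. Let $Z$ be the number of indices $i\le K$ with $X_i\in\mathcal B$. It is binomial, with mean $\lambda=K\rho$ and variance $\sigma^2=\lambda(1-\rho)$.

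Let $F(n,k)=h(S_{n,k}+W)-h(W)$, where $S_{n,k}$ is the sum of $n$ samples from $\mu(\cdot|\mathcal B)$ and $k$ samples from $\mu(\cdot|\mathcal B^c)$, all independent. Define $g(0)=0$ and

$$
g(n)=n\big[F(n,K-n)-F(n-1,K-n)\big],\qquad
\gamma(n)=\frac12\ln\max\Big\{\frac n\lambda,\frac{K-n}{K-\lambda}\Big\}.
$$

**Lemma 5.** The following statements hold.

- (a) $K\,\mathbb E[D_K(X)\mathbf 1_{\mathcal B}(X)]\le1+\mathbb Eg(Z)$.
- (b) For $0\le n\le K$, we have $g(n)+F(0,K-n)\le F(n,K-n)\le C+\gamma(n)$. Moreover, $F\ge0$, $\gamma\ge0$ and $\mathbb E\gamma(Z)\le1$.
- (c) For every integer $n$ with $\lambda+\sigma\le n<K$,
$$\delta_2\ge(n-\lambda)\left[\frac{g(n)}n-\frac{2F(0,K-n)}{K-n}\right]-\gamma(n)-1-\ln(1+\lambda).$$

*Proof.* See Appendix E. ∎

We now show that $\delta\ge(1-o(1))\Psi$ for every sequence of admissible distributions. We may assume $\delta\le\Psi\le2L$, and we may pass to subsequences. Fix $\eta\in(0,1/8)$, on which the implied constants may depend. Take

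$$
\mathcal B=\{a:\beta(a)\le\eta\},\qquad\rho=\mu(\mathcal B),\qquad\lambda=K\rho .
$$

*Step 1: Each detectable value costs one nat.* Apply Lemma 4 with $k=\lceil\eta K\rceil$. By Lemma 3(a),

$$
\delta_1+\frac12\ln\frac1\eta\ge\rho\sum_{m=k+1}^K\Big(\ln\frac1{m/K+\eta}\Big)_+ .
$$

Comparing the sum with an integral, we obtain

$$
\delta_1\ge(\theta_\eta-o(1))\lambda-O(1),\qquad\theta_\eta=\int_{2\eta}^1\ln\frac1u\,du .
\tag{6}
$$

In particular, $\lambda=O(L)$. If $\rho\ge1-\eta$, then (6) and $\Psi\le K$ give

$$
\delta\ge\big((1-\eta)\theta_\eta-o(1)\big)\Psi .
\tag{7}
$$

It remains to prove (7) when $\rho<1-\eta$, which we assume from now on.

*Step 2: Detectable values carry almost all of the rate.* Lemma 4 and the monotonicity of $\tilde I_m$ give

$$
(\lfloor K/2\rfloor-k)(\tilde I_{\lfloor K/2\rfloor}-\tilde I_K)=O(L).
$$

Lemma 3(b) then shows that $K\,\mathbb E[D_K(X)\mathbf 1_{\mathcal B^c}(X)]=O(L)$. Since $K\,\mathbb ED_K(X)=R=C-O(L)$ and $L=o(C)$, we have $\rho>0$. Lemma 5(a) now gives $\mathbb Eg(Z)\ge C-O(L)$.

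Call an integer $n\in[0,K]$ *good* if $g(n)\ge C-C/\ln C$. By Lemma 5(b), the random variable $C+\gamma(Z)-g(Z)$ is nonnegative and has mean $O(L)$. Markov's inequality yields

$$
\mathbb P[Z\text{ is not good}]=O\Big(\frac{L\ln C}{C}\Big)=C^{-1/3+o(1)} .
\tag{8}
$$

Zero is not good, and $\mathbb P[Z=0]=(1-\rho)^K\ge e^{-\lambda/\eta}$. Hence $\lambda\to\infty$. Since $\eta\lambda\le\sigma^2\le\lambda$, we also have $\sigma\to\infty$ and $\sigma=o(\lambda)$.

*Step 3: Capacity must be held in reserve.* Suppose that $n$ is good and $\lambda+\sigma\le n\le(1+o(1))\lambda$. Then eventually $K-n\ge\eta n/2$ and $\gamma(n)\le1$. Lemma 5(b) gives $F(0,K-n)\le C/\ln C+1=o(C)$. By Lemma 5(c),

$$
\delta_2\ge(1-o(1))\,C\,\frac{n-\lambda}{\lambda}-o(\lambda).
\tag{9}
$$

We apply (9) twice. By the central limit theorem and (8), the interval $[\lambda+\sigma,\lambda+2\sigma]$ contains a good integer. Thus $C/\sqrt\lambda=O(L)$, and so $\sigma^2\ge\eta\lambda\ge C^{2/3-o(1)}$.

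Now put $x=\sqrt{\frac23(1-\eta)\ln C}$, so that $x=o(\sigma^{1/3})$. The de Moivre–Laplace estimate states that

$$
\mathbb P[Z=n]\sim(2\pi\sigma^2)^{-1/2}e^{-(n-\lambda)^2/(2\sigma^2)}
$$

whenever $\sigma\to\infty$ and $|n-\lambda|=o(\sigma^{4/3})$. It gives

$$
\mathbb P\big[\lambda+x\sigma\le Z\le\lambda+(x+1)\sigma\big]=C^{-(1-\eta)/3+o(1)} .
$$

This exceeds the bound in (8), so this interval also contains a good integer. Since $\sigma/\lambda=\sqrt{1/\lambda-1/K}$, inequality (9) gives

$$
\delta_2\ge\big(\sqrt{1-\eta}-o(1)\big)A\sqrt{\frac1\lambda-\frac1K}-o(\lambda).
\tag{10}
$$

Adding (6) and (10) gives $\delta\ge((1-\eta)\theta_\eta-o(1))\psi(\lambda)$, which implies (7). Finally, $\theta_\eta\to1$ as $\eta\to0$. This completes the proof of Theorem 2. ∎

## V. Conclusion

With a suitable IID sensing distribution, MAP-MP attains a fraction of the capacity that tends to one at high SNR, whereas with Gaussian entries this fraction tends to zero. The remaining loss is given by (1), and no IID distribution avoids it.

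The result is asymptotic, and its convergence in the SNR is slow, so it does not identify the best distribution at practical noise levels. Theorem 2 allows arbitrary growth of $K$, but its interpretation through Theorem 1 requires $K=N^{o(1)}$. Polynomial sparsity and non-binary signals remain open.

## Appendix

### A. Proof of Lemma 1

Constants depend only on $s$ and $a_{\max}$ and may change from line to line. Let $\varphi$ be the standard normal density, let $\ell=\ln p_{r-1}$, and let $\mathbb E_y$ denote conditioning on $Y_{r-1}=y$.

Jensen's inequality gives $p_{r-1}(y)\ge\varphi(0)e^{-(y^2+s)/2}$. Since $\mathbb E_ye^{W^2/2}=\varphi(0)/p_{r-1}(y)$, it also gives $\mathbb E_yW^2\le y^2+s$. The identities $\ell'=-\mathbb E_yW$ and $\ell''=\operatorname{Var}_yW-1$ then imply, for $|a|\le a_{\max}$,

$$
|\ell(y-a)-\ell(y)|\le c|a|(1+|y|),\qquad
|\ell(y-a)-\ell(y)+a\ell'(y)|\le ca^2(1+y^2).
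$$

We have $p_r(y)/p_{r-1}(y)=\mathbb Ee^{\ell(y-X)-\ell(y)}$, with $\mathbb EX=0$ and $\mathbb EX^2\le s/K$. The logarithm of this ratio is therefore at most $\min\{c(1+|y|),\,ce^{c|y|}/K\}$ in absolute value. Consequently,

$$
|\imath_r(a,y)|\le c(1+|y|),\qquad|\imath_r(a,y)+a\ell'(y)|\le c(a^2+1/K)e^{c|y|}.
\tag{11}
$$

Write $S=\sum_{i\le r}X_i$ and $V=\sum_{i\le r}X_i^2$. Then (11) gives $|U_r|\le c(|S|+V+r/K)e^{c|Y_r|}$.

We also need a lower bound on $U_r$. Let tildes denote a fresh sample of $(X_1,\dots,X_r,W)$ conditioned on $Y_r=y$, with expectation $\tilde{\mathbb E}$. Then

$$
e^{\imath_r(a,y)}\,\mathbb Ee^{X^2}=\tilde{\mathbb E}\left[e^{\tilde X_r^2}\,\frac{\varphi(\tilde W+\tilde X_r-a)}{\varphi(\tilde W)}\right].
$$

Jensen's inequality and $(\tilde X_r-a)^2/2\le\tilde X_r^2+a^2$ give

$$
\imath_r(a,y)\ge-c/K-a^2-\tilde{\mathbb E}[\tilde W(\tilde X_r-a)].
$$

Set $y=Y_r$ and sum over $a=X_1,\dots,X_r$. By exchangeability and $\tilde S+\tilde W=S+W$, the expectations add up to $\tilde{\mathbb E}[\tilde W(W-\tilde W)]\le W^2/4$. Thus $U_r\ge-c-V-W^2/4$.

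The factor $e^{c|W|+W^2/4}$ is integrable and independent of $(S,V)$. Hence

$$
\mathbb E\big[U_r^2e^{(U_r)_-}\big]\le c\,\mathbb E\big[(S^2+V^2+r^2/K^2)e^{c|S|+V}\big]\le cr/K .
$$

The last step uses $(S^2+V^2)e^{c|S|+V}\le c'(\cosh(c'S)e^{2V}-1)$ and $\mathbb Ee^{\pm c'S+2V}\le(1+c''/K)^r$.

Similarly, (11) gives $\imath^2e^{\imath_+}\le c(X_1^2+K^{-2})e^{c|Y_K-X_1|}$, so $\mathbb E[\imath^2e^{\imath_+}]\le c/K$. Both claims now follow from $e^{tu}\le1+tu+t^2u^2e^{u_+}$, together with $\mathbb EU_r\ge rR/K$ and $\mathbb E\imath=R/K$. ∎

### B. Proof of Lemma 2

Note that $A^2=\frac23L^3$. We have $\psi(K)=K$, and $\psi(L)\le2L$ if $L\le K$. If $\lambda<\frac12\min(K,L)$, then $1/\lambda-1/K\ge1/L$, and so $\psi(\lambda)\ge L/2$. Since $\psi(\lambda)\ge\lambda$ always, (a) follows.

Next, $\psi'(\lambda)=1-A/\big(2\sqrt{\lambda^3(1-\lambda/K)}\big)$. Thus $\psi$ is strictly concave on $(3K/4,K)$, and any interior critical point satisfies $\lambda^3\ge A^2/4=L^3/6$. This proves (b).

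For $\lambda<K$, the inequality $\psi(\lambda)\ge K$ is equivalent to $A^2\ge K\lambda(K-\lambda)$. The right side has the maximum $K^3/4$, attained only at $\lambda=K/2$. This proves (c). ∎

### C. Proof of Lemma 3

Abbreviate $f_m(T_m)$ to $f_m$ and $\beta(a)$ to $\beta$. The increment $T_K-T_m$ is independent of $T_m$ and has the same distribution under $\mathbb P_a$ and $\mathbb P$. Therefore the likelihood ratio of the pair $(T_m,T_K)$ is also $f_m$.

(a) By the Jensen and Cauchy–Schwarz inequalities and $\mathbb Ef_m=1$,

$$
D_m(a)-D_K(a)=-2\,\mathbb E_a\ln\sqrt{f_K/f_m}\ge-2\ln\mathbb E\sqrt{f_mf_K}\ge-\ln\mathbb E\Big[\big(\mathbb E[\sqrt{f_K}\mid T_m]\big)^2\Big].
$$

The variance-drop inequality [16] states that partial sums of IID variables satisfy

$$
\operatorname{Var}\mathbb E[u(T_K)\mid T_m]\le\frac mK\operatorname{Var}u(T_K)
$$

for every square-integrable $u(T_K)$. Since $\sqrt{f_K}$ has squared mean $\beta$ and variance $1-\beta$, the last expectation is at most $\beta+\frac mK(1-\beta)$. This proves (a).

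(b) Put $m=\lfloor K/2\rfloor$ and $\kappa=D_m(a)-D_K(a)$. Part (a) gives $\kappa\ge(1-\beta)/2$, so

$$
\mathbb E(\sqrt{f_K}-1)^2=2(1-\sqrt\beta)\le4\kappa .
\tag{12}
$$

Let $T_m'=X_1+W_{m+1}+\sum_{i=m+2}^{2m}(X_i+W_i)$. Under $\mathbb P_a$, the variables $T_m$ and $T_m'$ are independent, and $(T_m',T_K)$ has the same distribution as $(T_m,T_K)$. Put

$$
\xi=\ln f_K(T_K),\qquad\zeta=\ln f_m(T_m),\qquad\zeta'=\ln f_m(T_m').
$$

We have $\mathbb E_a(\zeta-\xi)=\kappa$ and $\mathbb E_ae^{\xi-\zeta}=1$. The inequality $(|u|-1)_+\le u-1+e^{-u}$ therefore gives

$$
\mathbb E_a(|\zeta-\xi|-1)_+\le\kappa,\qquad\mathbb E_a(|\zeta'-\xi|-1)_+\le\kappa .
\tag{13}
$$

Let $\alpha=\eta/4$ and $t=\ln(1/\alpha)$. Splitting $\mathbb E\sqrt{f_K}$ at $f_K=e^t$ gives

$$
\sqrt\eta<\sqrt\beta\le\sqrt{\mathbb P_a[\xi\le t]}+e^{-t/2},
$$

so $\mathbb P_a[\xi\le t]\ge\alpha$. Put $t'=t+1+2\kappa/\alpha$. By (13) and Markov's inequality, $\mathbb P_a[\zeta'\le t']\ge\alpha/2$. Independence of $\zeta$ and $\zeta'$ now yields

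$$
\frac\alpha2\,\mathbb E_a(\zeta-t'-2)_+\le\mathbb E_a(\zeta-\zeta'-2)_+\le2\kappa .
$$

Using (13) once more, we obtain

$$
\mathbb E_a(\xi-t-4)_+\le\kappa+\frac{4\kappa}\alpha+\frac{2\kappa}\alpha\le\frac{7\kappa}\alpha .
\tag{14}
$$

There is a constant $c_t$ such that, for all $v>0$,

$$
v\ln v-v+1\le c_t(\sqrt v-1)^2+v(\ln v-t-4)_+ .
$$

Substitute $v=f_K$ and take expectations under $\mathbb P$. By (12) and (14), $D_K(a)\le(4c_t+7/\alpha)\kappa$. ∎

### D. Proof of Lemma 4

For $m\ge2$, we have $\tilde I_m=h(T_m)-h(T_m|X_1)\le h(T_m)-h(T_{m-1})$. Hence $\sum_{m>k}\tilde I_m\le h(T_K)-h(T_k)$. By independence of the $X_i$,

$$
h(T_k)-h(W)-\frac12\ln\frac kK=I(X_1,\dots,X_k;T_k)\ge k\tilde I_k\ge k\tilde I_K .
$$

Thus $\sum_{m>k}\tilde I_m\le C_\mu-k\tilde I_K+\frac12\ln(K/k)$. Subtracting $(K-k)\tilde I_K$ proves the claim. ∎

### E. Proof of Lemma 5

We have $F(0,0)=0$. Each increment of $F$ in either argument is the mutual information between one summand and the noisy sum. It is therefore nonnegative and, by data processing, nonincreasing in both arguments.

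(a) For $a\in\mathcal B$, we have $\mathbb P_a[Z=n]=(n/\lambda)\mathbb P[Z=n]$. Data processing and the chain rule for relative entropy give

$$
\lambda D_K(a)\le\mathbb E\Big[Z\ln\frac Z\lambda\Big]+\sum_{n\ge1}n\,\mathbb P[Z=n]\,D\big(\mathbb P_a^{Y_K|Z=n}\,\big\|\,\mathbb P^{Y_K|Z=n}\big).
$$

The first term is at most $\mathbb E[Z(Z/\lambda-1)]=\sigma^2/\lambda\le1$. Averaged over $a\sim\mu(\cdot|\mathcal B)$, the last divergence equals $F(n,K-n)-F(n-1,K-n)$. This proves (a).

(b) The first inequality follows from concavity of $F(\cdot,K-n)$. Let $v_1$ and $v_0$ be the variances of $\mu(\cdot|\mathcal B)$ and $\mu(\cdot|\mathcal B^c)$. Since $\lambda v_1+(K-\lambda)v_0\le s$, the variance of $S_{n,K-n}$ is at most $se^{2\gamma(n)}$. One of the two ratios defining $\gamma(n)$ is at least one, so $\gamma(n)\ge0$. The Gaussian bound on entropy now gives $F(n,K-n)\le C+\gamma(n)$. Each ratio has mean one at $n=Z$, so Jensen's inequality gives $\mathbb E\gamma(Z)\le\frac12\ln2$.

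(c) Put $k=K-n$. Every increment of $F$ in its second argument beyond $k$ is at most $F(0,k)/k$. Together with monotonicity and concavity in the first argument, this gives

$$
F(Z,K-Z)\le F(n,k)+(Z-n)\frac{g(n)}n+(n-Z)_+\frac{F(0,k)}k .
$$

Here $\mathbb E(n-Z)_+\le n-\lambda+\sigma\le2(n-\lambda)$. Also,

$$
C_\mu\le\mathbb EF(Z,K-Z)+H(Z),\qquad H(Z)\le1+\ln(1+\lambda),
$$

where the second bound holds because the geometric distribution maximizes entropy for a given mean. Combining these inequalities with $F(n,k)\le C+\gamma(n)$ proves (c). ∎
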